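# Query Learning of Unambiguous Grammars in Polynomial Time under Known Context-Free Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the length-$n$ strings of any unambiguous context-free grammar of size $W$ can be learned to accuracy $\varepsilon$ from membership queries in time $\mathrm{poly}(n,W,1/\varepsilon)$. This holds under the uniform distribution, and more generally under any distribution that is given to the learner as a probabilistic context-free grammar of polynomial size. It covers all deterministic pushdown automata. The queries are plain strings, chosen non-adaptively, and the hypothesis is a circuit.

The same algorithm turns communication protocols into learners. Fix $k$, and suppose that $f$ has a $c$-bit randomized $k$-party number-on-forehead protocol with error $1/3$ however its variables are divided among the players. Then $f$ is learnable with queries, under the same distributions, in time $\mathrm{poly}(n,2^c,1/\varepsilon)$. Both results tolerate a sufficiently small inverse-polynomial rate of adversarial noise.

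**Keywords:** Membership queries, Context-free grammars, Communication complexity, Branching programs.

## 1. Introduction

Angluin (1987) proved that finite automata can be learned in polynomial time with queries. A long line of work has tried to give the automaton a stack. The positive results either need a teacher who reveals the shape of parse trees (Sakakibara, 1990), or apply to special grammars, such as simple deterministic or substitutable ones (Ishizaka, 1990; Clark and Eyraud, 2007). Under cryptographic assumptions, general context-free grammars cannot be learned under arbitrary distributions even with queries (Angluin and Kharitonov, 1995), and finite automata cannot be learned from uniformly random examples alone (Daniely and Vardi, 2021). This leaves the setting of queries together with a structured distribution. We know of no earlier polynomial-time algorithm in that setting, even for deterministic pushdown automata under the uniform distribution.

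Gopalan, Klivans and Meka (2012) showed that in this setting Angluin's method reaches beyond small automata. They learn every function with small *prefix covers*, and deduce a polynomial-time algorithm for functions of a constant number of halfspaces. A prefix cover of size $W$ is a one-way protocol: the holder of the prefix sends $\log W$ bits, and the holder of the suffix announces the value, with small average error. Their theorem thus says that short one-way protocols with error about $\varepsilon/n$ across every cut imply learnability.

One would like to know which other protocols have this consequence. The question matters for grammars, because a stack can carry a linear amount of information across a cut. For instance, a deterministic pushdown automaton computes the inner product modulo 2 of the first half of its input with the reversed second half. So two-party protocols will not do.

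### 1.1. Our Results

A *source* is a probabilistic context-free grammar conditioned on producing a string of length $n$. Product distributions and hidden Markov models are special cases. We write $|D|$ for the description length of a source $D$.

**Theorem 1 (Learning Unambiguous Grammars)** *There is an algorithm that is given $n,W,\varepsilon$, a source $D$, and membership queries to the language of an unknown unambiguous context-free grammar of size at most $W$. It runs in time $\mathrm{poly}(n,W,|D|,1/\varepsilon)$. With probability at least $9/10$ it outputs a circuit that decides membership of length-$n$ strings with error at most $\varepsilon$ under $D$.*

The source may be ambiguous, and its parse trees need not resemble those of the target. The theorem extends to Boolean combinations of a fixed number of grammars of fixed ambiguity.

In the number-on-forehead model, the variables are divided into $k$ blocks and player $j$ sees every block except the $j$th. For $k=2$ this is ordinary two-way communication.

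**Theorem 2 (Learning from Protocols)** *Fix $k\ge2$. Suppose that $f$ has a $c$-bit public-coin number-on-forehead protocol with error $1/3$ for every way of cutting its variables into at most $144k$ intervals and assigning these to $k$ blocks. Then, given $c$ and any source $D$, we can learn $f$ with membership queries to expected error $\varepsilon$ under $D$ in time $\mathrm{poly}(n,2^c,|D|,1/\varepsilon)$. If $D$ is a product distribution or a hidden Markov model, protocols are needed only for partitions into $k$ consecutive intervals.*

Exponential dependence on $c$ is necessary, and so is some restriction on the distribution (Lemma 8). In both theorems, if the oracle is corrupted on a set of probability $\eta$, the expected error grows by at most $n^{O(1)}\eta$. The exponents are large constants that depend on $k$, and we have not tried to reduce them.

Both theorems follow from one property, which we call *cylinder approximability*. Our algorithm predicts $f(x)$ from the values of $f$ on *hybrids*, in which some blocks of $x$ are overwritten by blocks of stored samples. Those values are predicted recursively. After $O(\log n)$ rounds only a constant number of letters of $x$ survive, so all the necessary queries can be asked before $x$ is seen.

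A recursion of this depth is polynomial only if two things hold. First, each round may multiply the error by no more than a constant, although it reads polynomially many unreliable values from several different predictors. Lemma 11 achieves a constant that does not depend on the size of the grammar or protocol. Second, the recursion must reach only polynomially many hybrids. We choose the blocks so that overwriting any one of them erases an earlier seam. Every hybrid then consists of a constant number of pieces.

### 1.2. Other Related Work

Carmosino et al. (2016) derived learning algorithms from natural proofs against $\mathsf{AC}^0[p]$. The closest work to Theorem 2 is by Karchmer (2024), who derived them from number-on-forehead protocols. His algorithm is fully agnostic and uses one partition, but it takes time about $2^{n-n/k}$. We borrow from it the use of the inequality of Babai, Nisan and Szegedy (1992) as a weak predictor.

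Gheorghiu (2026) learns DNF formulas agnostically by querying a grid of samples and using predictions for one block as labels for the next. We also use predictions as labels. A full grid is exponential in the number of blocks, which is what the erasure of seams avoids.

Our notion of approximation is a variant of the approximate cylinder intersection norm (Lee and Shraibman, 2009). The optimization in Section 3 is a stochastic version of the method of Frank and Wolfe (1956). Cutting parse trees into subtrees with one gap goes back to Lewis, Stearns and Hartmanis (1965).

## 2. Grammars, Protocols and Cylinder Approximations

Throughout, $n\ge2$, the integer $k\ge 2$ is a constant, and Boolean functions take values in $\{-1,1\}$. Grammars are in Chomsky normal form. The usual conversion to this form is polynomial and does not increase ambiguity. A deterministic pushdown automaton has an equivalent unambiguous grammar of polynomial size (see Hopcroft et al., 2007).

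A parse tree is a binary tree with leaves $1,\dots,n$, with a nonterminal at each node and a letter at each leaf. The *span* of a node is the interval of leaves below it.

**Definition 3 (Sources)** *A source $D$ is a grammar over an alphabet $\Sigma$ with nonnegative rational weights on its rules, such that some parse tree with $n$ leaves has positive weight. It generates each such tree with probability proportional to the product of the weights of its rules. We also write $D$ for the resulting distribution on $\Sigma^n$. The source is sequential if the left child of every internal node is always a leaf.*

Product distributions and hidden Markov models are sequential sources of polynomial size. We regard a function of strings also as a function of parse trees.

**Definition 4 (Skeletons and Pieces)** *Fix a parse tree and a nonempty set $M\subseteq[n]$ of marked leaves.*

- *A branch node is a node both of whose children have a mark in their span.*
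- *The skeleton lists, for each branch node, the rule used there and the spans of its two children.*
- *One piece starts at each node $a$ that is the root or a child of a branch node. If the subtree of $a$ has no branch node, the piece is that subtree. Otherwise let $b$ be its highest branch node. The piece is then the subtree of $a$ with everything strictly below $b$ removed, and we say that it ends at $b$.*

The *positions* of a piece are the leaves of the original tree that it contains. There are none if $a=b$. The positions of the pieces partition $[n]$.

**Lemma 5** *For a grammar with at most $W$ rules, the following hold.*

*(a) There are $2|M|-1$ pieces and at most $(Wn^3)^{|M|}$ possible skeletons. The positions of a piece form either one interval with one mark, or at most two intervals with no mark.*

*(b) The trees with a given skeleton form a Cartesian product with one factor per piece. Under a source, the pieces are independent given the skeleton.*

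*(c) Let $\mathcal I$ be a family of disjoint intervals whose first positions are all marked. A piece whose positions lie in $\bigcup\mathcal I$ meets at most two intervals of $\mathcal I$.*

*(d) Adding marks only subdivides pieces. If $|M|\ge2$, removing a mark $m$ merges the three pieces that meet at the lowest branch node $b(m)$ above $m$, and leaves the others unchanged. If $|M|>4k$, there are $k$ marks whose triples of pieces are pairwise disjoint.*

**Proof** (a) The branch nodes are the lowest common ancestors of consecutive marks, so there are exactly $|M|-1$ of them. Each is described by a rule and three positions. A subtree that contains a mark but no branch node has exactly one mark. If a piece runs from $a$ to $b$, then all marks in the span of $a$ lie in the span of $b$.

(b) The skeleton fixes the nonterminals and spans at which each piece starts and ends. Replacing a piece by another derivation with the same data gives a parse tree in which the same $|M|-1$ nodes are branch nodes. Its skeleton is therefore the same. The weight of a tree is the product of the weights of its pieces and of the rules in its skeleton.

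(c) An interval inside $\bigcup\mathcal I$ that meets $r$ members of $\mathcal I$ contains at least $r-1$ marks. Now apply (a).

(d) Adding marks preserves branch nodes. One child of $b(m)$ has $m$ as its only mark, so $b(m)$ stops being a branch node when $m$ is removed. By the count in (a), no other node does.

A node equals $b(m)$ for at most two marks. Color each branch node by the parity of its number of branch ancestors. Then at least $|M|/4$ distinct nodes $b(m)$ have the same color, and two branch nodes of the same color share no piece. ■

The standard inside algorithm (Baker, 1979) computes the total weight of the derivations for a piece, or of the parse trees of a given string. So for $|M|=O(1)$ we can, in polynomial time, list the skeletons of positive probability and sample a tree given its skeleton. We can also sample a tree given its string. We treat rational probabilities as exactly samplable. Using fair coins adds an exponentially small statistical error.

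### 2.1. Cylinder-Approximable Functions

Let $X=X_1\times\dots\times X_k$ be finite. A *cylinder product* is a function $\prod_{j=1}^k u_j$, where $u_j:X\to[-1,1]$ does not depend on $x_j$. We call $u_j$ the factor in *direction* $j$. A *form of weight $L$* is $L$ times a convex combination of cylinder products. It also has every weight larger than $L$. Forms are closed under negation, weights add under sums, and weights multiply under products.

Call a partition of $[n]$ into $k$ possibly empty blocks *admissible* if $[n]$ can be cut into at most $144k$ intervals, each inside one block. When the source is sequential, only partitions into $k$ consecutive intervals are called admissible. There are at most $(kn)^{144k}$ admissible partitions.

**Definition 6 (Cylinder-Approximable Functions)** *A function $f:\Sigma^n\to\{-1,1\}$ is $(\zeta,L)$-cylinder approximable under $D$, with $k$ blocks, if for every admissible partition there is a form $P$ of weight $L$ such that $|P|\le3$ everywhere and $\Pr_{x\sim D}[f(x)P(x)<1]\le\zeta$.*

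Changing $f$ on a set of probability $\eta$ raises $\zeta$ by at most $\eta$.

The definition includes prefix covers. Suppose that every prefix $x$ of length $i$ has one of $W$ representatives $a(x)$, with $\Pr_z[f(xz)\ne f(a(x)z)]\le\zeta$. Then $\sum_a \mathbf 1[a(x)=a]\,f(az)$ is a suitable form of weight $W$ for that cut, under the uniform distribution.

**Lemma 7** *If $f$ has a $c$-bit public-coin protocol with error $1/3$ for every admissible partition, then $f$ is $(0,3\cdot2^c)$-cylinder approximable.*

**Proof** Fix the coins. The inputs that produce a given transcript are those on which each player, from what that player sees, would send the recorded bits. The indicator of this set is a cylinder product. The output is determined by the transcript, so it is a form of weight $2^c$. Let $P$ be three times the expected output. Then $1\le fP\le3$. ■

**Lemma 8** *In Theorem 2, $\Omega(2^c)$ queries are needed for $c\le n$ and $\varepsilon=1/4$. For $k=3$ there is an efficiently samplable distribution under which $2^{\Omega(n)}$ queries are needed, even when $c=O(1)$.*

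**Proof** Every function of the first $c-1$ bits has a $c$-bit protocol, and a random such function is unpredictable where it has not been queried.

For the second claim, take a binary linear code of size $2^{\Omega(n)}$ and distance greater than $n/3$. Let $A$ be any subset of it. Some block has at most $n/3$ positions. The player who misses that block finds the unique word of $A$, if any, that agrees with the other blocks. This player then runs a constant-cost equality test with a player who sees the missing block. So every $A$ has constant-cost protocols. Now take $A$ at random and use the uniform distribution on the code. ■

### 2.2. Cylinder Approximations for Grammars

Three blocks suffice for grammars, because a piece of a parse tree has only a left side and a right side.

**Lemma 9 (Forms for Grammars)** *Let $f$ be the membership function on $\Sigma^n$ of a grammar with $W$ rules, in which each string has at most $a$ parse trees. For $k=3$ and every admissible partition, $f$ equals a form of weight $(nW)^{O(a)}$.*

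**Proof** Cut $[n]$ into at most $432$ intervals, each inside one block, and mark the first position of each. Fix a skeleton $\tau$ of the target grammar. By Lemma 5(b), a string has a parse tree with skeleton $\tau$ exactly when, for each piece, the letters in its positions can be derived by that piece. By Lemma 5(c), each of these conditions involves at most two blocks. Their conjunction is therefore a cylinder product.

Let $N$ be the sum of these products over all $\tau$. It is a form of weight $(Wn^3)^{432}$. It vanishes off the language and takes values in $\{1,\dots,a\}$ on it. Hence $f=1-2\prod_{i=1}^a(1-N/i)$. ■

Expanding a Boolean function as a multilinear polynomial gives the following.

**Corollary 10** *Any Boolean function of $r$ such languages is $(0,(nW)^{O(ar)})$-cylinder approximable with three blocks, under every source.*

## 3. Predicting from Hybrids

In this section $\mu$ is a product distribution on $X=X_1\times\dots\times X_k$ that we can sample. Write $d(f,g)=\Pr_\mu[f\ne g]$ and $\langle f,g\rangle=\mathbb E_\mu[fg]$. Let $x^{R\leftarrow s}$ be $x$ with $x_j$ replaced by $s_j$ for all $j\in R$.

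Given a list of samples from $\mu$, a *hybrid* of $x$ is obtained by replacing some blocks of $x$ with the corresponding blocks of samples. Different blocks may come from different samples. The replaced blocks are called *sampled*.

**Lemma 11 (Splicing Lemma)** *Let $L$ and $1/\delta$ be positive integers. There is a randomized procedure that draws $\mathrm{poly}(L/\delta)$ samples from $\mu$ and combines any functions $G_1,\dots,G_k:X\to\{-1,1\}$ into a function $H:X\to\{-1,1\}$. Its random choices do not depend on the $G_j$, and the following hold.*

*(i) $H(x)$ can be computed with $\mathrm{poly}(L/\delta)$ operations and calls to the $G_j$. Each $G_j$ is called only on hybrids of $x$ in which block $j$ is sampled.*

*(ii) Let $f$ be Boolean, and suppose that some form $P^*$ of weight $L$ has $|P^*|\le3$ and $\Pr_\mu[fP^*<1]\le\zeta$. Then*
$$\mathbb E\,d(H,f)\le2^{k+3}\Big(\zeta+\delta+\sum_{j=1}^k d(G_j,f)\Big).$$

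The point is that $L$ does not appear in (ii). To achieve this we use a loss that penalizes large predictions even when their sign is right. Let $\Delta(z)$ be the distance from $z$ to $[1,3]$. Put $\psi(z)=\Delta(z)^2/2$ if $\Delta(z)\le1$, and $\psi(z)=\Delta(z)-1/2$ otherwise. Then $\psi$ is convex, $|\psi'|\le1$, and $\psi'$ is $1$-Lipschitz. Define
$$\mathrm{Loss}_G(P)=\mathbb E_\mu\,\psi(GP).$$
Since $\psi(-z)=\psi(z+4)$, flipping a label changes the loss at that point by at most $4$, however large $P$ is. So for every real function $P$,
$$|\mathrm{Loss}_G(P)-\mathrm{Loss}_f(P)|\le4\,d(G,f).\tag{1}$$

We use the inequality of Babai, Nisan and Szegedy (1992) in the following form (see Raz, 2000). Let $\emptyset\ne S\subseteq[k]$ and $h:X\to\mathbb R$. For $j\in S$, let $u_j:X\to[-1,1]$ be independent of $x_j$. Then
$$\Big|\mathbb E_x\,h(x)\prod_{j\in S}u_j(x)\Big|^{2^{|S|}}\le\mathbb E_{x,s\sim\mu}\prod_{R\subseteq S}h(x^{R\leftarrow s}).\tag{2}$$
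It follows by applying Cauchy–Schwarz once for each $j\in S$. Each application duplicates block $j$ and removes the copies of $u_j$.

The next subroutine rebuilds the factors of a form in the directions in $S$, and reuses the old factors in the other directions.

> **Refit**$(S,P,G)$. Input: a form $P=K\cdot\mathbb E_i\prod_j u_{i,j}$ of integer weight $K\ge1$.
>
> Let $q=2^k$, $\Lambda=\delta(K/\delta)^q$, $T=(4\Lambda^2/\delta)^2$ and $Q_0=0$. For $t=1,\dots,T$:
>
> 1. Let $\rho_t=-G\,\psi'(GQ_{t-1})$. Let $r_t$ be $\rho_t$ rounded toward zero to a multiple of $1/T$.
> 2. Draw a fresh index $i$ and a fresh sample $s\sim\mu$. Let $w_t=\prod_{j\notin S}u_{i,j}$.
> 3. For $j\notin S$, let $u'_{t,j}=u_{i,j}$. For $j\in S$, let
> $$u'_{t,j}(x)=\prod_{\emptyset\ne R\subseteq S,\ \min R=j}(r_tw_t)(x^{R\leftarrow s}).$$
> 4. Let $\phi_t=\prod_j u'_{t,j}$ and $Q_t=\frac{\Lambda}{t}(\phi_1+\dots+\phi_t)$.
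>
> Output $Q_T$.

Each $u'_{t,j}$ is bounded by $1$ and does not depend on $x_j$. So $Q_T$ is a form of integer weight $\Lambda\ge K$. When $S=[k]$, the subroutine uses nothing about $P$ except its weight, and no index needs to be drawn.

**Lemma 12** *We have $\mathbb E\,\mathrm{Loss}_G(Q_T)\le\mathrm{Loss}_G(P)+3\delta$.*

**Proof** Condition on the first $t-1$ rounds. Apply (2) with $h=r_tw_t$, and then Jensen's inequality:
$$\mathbb E_{i,s}\langle r_t,\phi_t\rangle\ge\mathbb E_i\Big|\Big\langle r_t,\prod_j u_{i,j}\Big\rangle\Big|^q\ge\Big(\frac{|\langle r_t,P\rangle|}{K}\Big)^q.$$
We could raise the exponent from $2^{|S|}$ to $q$ because the inner products are at most $1$ in absolute value. Since $z^q\ge z-1$ for $z\ge0$,
$$\mathbb E\langle r_t,\Lambda\phi_t\rangle\ge\delta\big(|\langle r_t,P\rangle|/\delta\big)^q\ge\langle r_t,P\rangle-\delta.$$
Also $|\rho_t-r_t|\le1/T$, $|\Lambda\phi_t-P|\le2\Lambda$ and $2\Lambda/T\le\delta$. Therefore
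$$\mathbb E\langle\rho_t,\Lambda\phi_t-P\rangle\ge-2\delta.\tag{3}$$

The gradient of the loss at $Q_{t-1}$ is $-\rho_t$, so convexity gives
$$\langle\rho_t,P-Q_{t-1}\rangle\ge\mathrm{Loss}_G(Q_{t-1})-\mathrm{Loss}_G(P).\tag{4}$$
Finally, $Q_t-Q_{t-1}=(\Lambda\phi_t-Q_{t-1})/t$ is bounded by $2\Lambda/t$. As $\psi'$ is $1$-Lipschitz,
$$\mathrm{Loss}_G(Q_t)\le\mathrm{Loss}_G(Q_{t-1})-\frac1t\langle\rho_t,\Lambda\phi_t-Q_{t-1}\rangle+\frac{2\Lambda^2}{t^2}.\tag{5}$$

Let $e_t=\mathbb E\,\mathrm{Loss}_G(Q_t)-\mathrm{Loss}_G(P)-2\delta$. Together, (3)–(5) give $te_t\le(t-1)e_{t-1}+2\Lambda^2/t$. Hence $e_T\le2\Lambda^2(1+\ln T)/T\le4\Lambda^2/\sqrt T=\delta$. ■

**Proof of Lemma 11** List the nonempty sets $S\subseteq[k]$ in decreasing order of $\sum_{j\in S}2^{k-j}$. Start with $P=P^*$, and for each $S$ in turn replace $P$ by $\mathrm{Refit}(S,P,G_{\min S})$. Let $H$ be the sign of the final form, with $\mathrm{sign}(0)=1$. The first set is $[k]$, so the procedure does not need to know $P^*$.

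*Accuracy.* Initially $\mathrm{Loss}_f(P^*)\le4\zeta$. By (1) and Lemma 12, the call for $S$ raises the expectation of $\mathrm{Loss}_f$ by at most $8\,d(G_{\min S},f)+3\delta$. Each $j$ is the minimum of at most $2^{k-1}$ sets. Since $\psi\ge1/2$ on $(-\infty,0]$, the error of $H$ is at most twice the final loss. This proves (ii).

*Which values are read.* Fix $x$. For $A\subseteq[k]$, call a function *$A$-computable* if the calls allowed in (i) suffice to evaluate it on every hybrid of $x$ in which all blocks in $A$ are sampled. An $A$-computable function is also $A'$-computable for $A'\supseteq A$. Note that $G_{\min S}$ is $S$-computable.

We claim that the factors created by the call for $S$ in a direction $j\in S$ are $(S\setminus\{j\})$-computable. Assume this for all earlier calls.

First consider a direction $j\notin S$. By the choice of order, the last set before $S$ that contains $j$ is
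$$S'=(S\cap\{1,\dots,j-1\})\cup\{j\}.$$
The current factors in direction $j$ were created by the call for $S'$. Since $S'\setminus\{j\}\subseteq S$, they are $S$-computable. Hence so is every $w_t$.

Now induct on $t$. If $Q_{t-1}$ is $S$-computable, then so is $r_t$. Let $j\in S$, and let $y$ be a hybrid in which the blocks in $S\setminus\{j\}$ are sampled. The value $u'_{t,j}(y)$ uses $r_tw_t$ only at hybrids $y^{R\leftarrow s}$ with $j\in R$, and in these all of $S$ is sampled. So $u'_{t,j}$ is $(S\setminus\{j\})$-computable, and $Q_t$ is $S$-computable. This proves the claim.

The last set that contains $j$ is $\{j\}$. So every factor of the final form is $\emptyset$-computable, and we can evaluate $H$ at $x$ itself.

*Cost.* There are fewer than $2^k$ calls, and each raises the ratio $K/\delta$ to the power $q$. So the numbers of samples, hybrids and intermediate functions are all $\mathrm{poly}(L/\delta)$. We evaluate each function on each hybrid at most once. Every new factor is a product of constantly many rounded values and factors from earlier calls, so all numbers have $O(\log(2L/\delta))$ bits. ■

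## 4. Learning Cylinder-Approximable Functions

The algorithm builds predictors whose inputs are parse trees of the *source*. It has no access to parse trees of the target. On a string $x$, the final hypothesis first samples a parse tree of $x$ from $D$.

The *halves* of an interval are its two parts of nearly equal length. The only half of a singleton is itself. Let $\ell=\lceil\log_2n\rceil$.

The recursion is described by a rooted tree of *states* $v=(d,M,\mathcal I)$. Here $M$ is a set of marks, and $\mathcal I$ is a family of disjoint intervals obtained from $[n]$ by $d$ halvings. The family $\mathcal I$ records where letters of the input may still be present. The root is $(0,\{1\},\{[n]\})$. There are three kinds of states.

- **Merge:** $|M|>4k$. There is a child $(d,M\setminus\{m\},\mathcal I)$ for each $m\in M$.
- **Split:** $|M|\le4k$ and $d<\ell$. There is a child $(d+1,M',\mathcal I')$ for each $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\le16k$. Here $\mathcal I'$ consists of the halves of the intervals in $\mathcal J$, and $M'$ is $M$ together with the first positions of these halves.
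- **Leaf:** $|M|\le4k$ and $d=\ell$.

Every state has $|\mathcal I|\le32k$ and $|M|\le36k$. So the number of children is bounded by a constant, the height is at most $h=(32k+1)\ell$, and the number $V$ of states is $n^{O(1)}$. The states depend only on $n$ and $k$.

At a state $(d,M,\mathcal I)$, skeletons and pieces are taken with respect to $M$. A piece is *free* if its positions are covered by at most two intervals of $\mathcal I$.

> **Main Algorithm.** Input $n,D,L,\varepsilon$, with $L$ and $1/\varepsilon$ integers.
>
> Let $\delta=\varepsilon/(V2^{(k+3)h})$. Working upward from the leaves, define a function $G_v$ on parse trees for each state $v$.
>
> **Leaf.** Let $G_v=f$.
>
> **Split.** For each skeleton $\tau$, choose at most two intervals of $\mathcal I$ to cover each free piece. Let $\mathcal J$ be the set of chosen intervals, and let $w$ be the child for $\mathcal J$. On trees with skeleton $\tau$, let $G_v=G_w$.
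>
> **Merge.** For each skeleton $\tau$ of positive probability:
>
> 1. Choose marks $m_1,\dots,m_k$ whose triples of pieces are disjoint. Let $w_j$ be the child that removes $m_j$.
> 2. Divide the pieces into $k$ blocks so that block $j$ contains the triple of $m_j$, and the induced partition of $[n]$ is admissible.
> 3. On trees with skeleton $\tau$, let $G_v$ be the combination of $G_{w_1},\dots,G_{w_k}$ given by Lemma 11. Use fresh randomness, and let $\mu$ be $D$ conditioned on $\tau$.
>
> Ask the queries listed in Lemma 14, and output $G_{\mathrm{root}}$.

These steps can be carried out. A split state has fewer than $8k$ pieces, so $|\mathcal J|\le16k$. At a merge state the marks exist by Lemma 5(d), and $\mu$ is a product distribution over the blocks by Lemma 5(b).

For admissibility, a merge state has fewer than $72k$ pieces, each with at most two intervals. So for a general source the remaining pieces may be put in any blocks. For a sequential source, the pieces are intervals arranged from left to right, and each triple consists of consecutive pieces. We then extend the triples to $k$ runs of consecutive pieces.

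**Theorem 13 (Correctness of the Main Algorithm)** *Fix $k\ge2$. Let $f$ be $(\zeta,L)$-cylinder approximable with $k$ blocks under a given source $D$. The algorithm makes non-adaptive membership queries and runs in time $\mathrm{poly}(n,|D|,L,1/\varepsilon)$. Its output can be evaluated within the same time bound without further queries, and has expected error at most $\varepsilon+n^{O(1)}\zeta$ under $D$. The exponents depend only on $k$.*

We bound the cost first and the error second. Let $\mathcal S$ be the set of all trees sampled by the algorithm, with one extra sample added so that it is nonempty. There are polynomially many states and skeletons, so $|\mathcal S|$ is polynomial.

**Lemma 14** *For each leaf $(\ell,M,\mathcal I)$, query every string obtained as follows. Cut $[n]$ into at most $16k$ intervals, copy each from the same positions of some tree in $\mathcal S$, and then set the positions in $\bigcup\mathcal I$ arbitrarily. These are polynomially many queries. Given their answers, $G_{\mathrm{root}}$ can be evaluated on any tree of positive probability in polynomial time.*

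**Proof** At a leaf, $\mathcal I$ consists of at most $32k$ singletons. So there are at most $V(n|\mathcal S|)^{16k}|\Sigma|^{32k}$ queries.

Fix an input tree $x$. A piece is *copied from* a tree $z$ if it occurs in $z$ with the same spans and labels. Call a tree a *$v$-splice* if each of its pieces at state $v$ is either copied from a tree in $\mathcal S$, or is free and copied from $x$.

Given the skeleton, a piece is determined by the tree it is copied from. So the number of $v$-splices is at most the number of skeletons times $(|\mathcal S|+1)^{72k}$, which is polynomial. At the root there is a single piece and it is free, so $x$ is a root-splice.

We show that evaluating $G_v$ on a $v$-splice $y$ calls each child $G_w$ only on $w$-splices.

Suppose that $v$ is a split state. The child is called on $y$ itself. Each new piece lies inside an old piece and is copied from the same tree. If the old piece was free, the positions of the new piece lie in $\bigcup\mathcal I'$. The new piece is then free at $w$ by Lemma 5(c).

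Suppose that $v$ is a merge state. By Lemma 11(i), $G_{w_j}$ is called only on hybrids of $y$ in which block $j$ comes from a single sample $s\in\mathcal S$ with the same skeleton as $y$. So the three pieces at $b(m_j)$, and the rule that joins them, all agree with $s$. When $m_j$ is removed they become one piece, which is copied from $s$. Every other piece is a piece of $y$ or of a sample. Since $\mathcal I$ is unchanged, those that were free remain free. The hybrid is therefore a $w_j$-splice.

We evaluate recursively and store the result for each pair of a state and a splice. This takes polynomial time. At a leaf, a splice has fewer than $8k$ pieces, and its free pieces lie in $\bigcup\mathcal I$. Its string has therefore been queried. ■

**Lemma 15** *We have $\mathbb E\Pr_{x\sim D}[G_{\mathrm{root}}(x)\ne f(x)]\le\varepsilon+n^{O(1)}\zeta$.*

**Proof** Let $\eta_v$ be the expected error of $G_v$ on a random tree from $D$. Let $\eta_v(\tau)$ be the same error conditioned on a skeleton $\tau$. At a leaf, $\eta_v=0$. At a split state, $\eta_v\le\sum_w\eta_w$, where $w$ ranges over the children.

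Now let $v$ be a merge state. For each admissible partition, fix a form as in Definition 6. For a skeleton $\tau$, let $P_\tau$ be the form for the partition chosen in step 2. A function that ignores the letters of block $j$ also ignores the pieces of block $j$. So $P_\tau$ is a form of weight $L$ on the trees with skeleton $\tau$. Put $\zeta_\tau=\Pr[fP_\tau<1\mid\tau]$.

The children's randomness is independent of that used at $v$. Lemma 11(ii) therefore gives
$$\eta_v(\tau)\le2^{k+3}\Big(\zeta_\tau+\delta+\sum_w\eta_w(\tau)\Big),$$
where we have enlarged the sum to include all children. The set of children does not depend on $\tau$, so averaging over $\tau$ turns $\eta_w(\tau)$ into $\eta_w$. By a union bound over admissible partitions, the average of $\zeta_\tau$ is at most $\zeta'=(kn)^{144k}\zeta$. Thus every state satisfies
$$\eta_v\le2^{k+3}\Big(\zeta'+\delta+\sum_w\eta_w\Big).$$
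Unrolling this gives $\eta_{\mathrm{root}}\le V2^{(k+3)h}(\zeta'+\delta)=\varepsilon+n^{O(1)}\zeta$. ■

The two lemmas prove Theorem 13. The queries are non-adaptive because $\mathcal S$ is drawn independently of $f$.

To obtain a hypothesis on strings, sample a parse tree of the input from $D$ and apply $G_{\mathrm{root}}$. Outside the support of $D$, output $1$. When the input is drawn from $D$, so is the tree, and the expected error is unchanged. Drawing the sampler's coins once and storing them gives a deterministic circuit with the same expected error.

Theorem 1 follows from Lemma 9 with $a=1$. We apply Theorem 13 with $k=3$, $\zeta=0$, $L=(nW)^{O(1)}$ and accuracy $\varepsilon/20$, and use Markov's inequality. Corollary 10 gives the extension to Boolean combinations and fixed ambiguity. Theorem 2 follows from Lemma 7 with $L=3\cdot2^c$. For an oracle corrupted on a set of probability $\eta$, apply Theorem 13 to the corrupted function with $\zeta=\eta$.

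Finally we return to halfspaces. For fixed $k$, players who each hold a $\mathrm{poly}(n)$-bit integer can find the sign of their sum with $O(\log n)$ bits and error $1/3$ (Nisan, 1993, for $k=2$; Viola, 2015). A threshold function of fixed degree $p$ on $\{0,1\}^n$ has a representation with $\mathrm{poly}(n)$-bit integer coefficients. With $p+1$ players, each of its monomials is visible to some player. Theorem 2 therefore learns any function of a fixed number of such threshold functions in polynomial time, under any given source. For $p=1$ and product distributions, this is the polynomial-time bound of Gopalan, Klivans and Meka (2012), with a larger exponent.

## 5. Conclusions

Logarithmic communication across enough partitions suffices for polynomial-time query learning under a known source. This remains true when the protocols are interactive, have constant error and involve several players. A small relaxation of this property holds for all unambiguous grammars.

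Three questions remain open here.

- **Unrestricted ambiguity.** Our polynomial bound does not cover such grammars. The counting form $N$ of Lemma 9 then has a polynomially large range, and the constant in (1) grows with that range.
- **Agnostic learning.** We tolerate only inverse-polynomial noise, and do not achieve error $\mathrm{opt}+\varepsilon$.
- **Unknown sources.** The source must be given, or approximated in variation distance beforehand, as is easy for product distributions. We do not know whether samples from an arbitrary source suffice.
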